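# Learning Parity Functions under Arbitrary Input Distributions with Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Parity functions are hard to learn by gradient descent from uniform inputs and easy to learn from certain sparse inputs. We determine what happens under **every** input distribution. The answer is a peeling procedure: start from the zero subspace of $\mathbb F_2^N$ and repeatedly absorb all cosets of probability at least $\gamma$. In $T$ noisy gradient steps, no architecture predicts the target outside the subspace reached after $T$ rounds, where $\gamma$ is inversely proportional to the computing budget. A single product node in a suitable basis completes one round per step. We then show that one deep product network, independent of the distribution, finds such a basis by gradient descent on a sparsity penalty. It learns noisy parities in polynomial time whenever any noisy gradient method does. Finally, unless random linear codes have small decoding circuits, no algorithm of any kind does better on noisy labels, up to quasi-polynomial factors.

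## 1. Introduction

Parities are the linear functions over $\mathbb F_2$. They define linear error-correcting codes, underlie a large part of cryptography, and supply the standard example of a simple class that gradient descent fails to learn. This failure depends on the inputs. Uniform inputs give gradients that carry almost no information about the target, while one-hot inputs reveal it one bit at a time.

Larue et al. (2026) asked which conditions make parities efficiently learnable by gradient descent. They gave a sufficient one: a product node trained on Bernoulli inputs with about one active bit per example. They also suggested that a sparsity penalty on hidden activations should let product layers learn parities of learned features. This leaves two questions. Is sparsity one mechanism among many, or the only one? And can gradient descent find sparsity that is not visible in the input coordinates? We answer both.

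### 1.1 Related Work

On the negative side, parities under uniform inputs are hard for statistical query (SQ) algorithms (Kearns, 1998; Blum et al., 1994). Abbe & Sandon (2020) bound noisy gradient descent by the cross-predictability, which for a random parity is the collision probability of the inputs. In our terms, this detects whether peeling can start, but not how far it goes. Kasiviswanathan et al. (2011) separate one round of queries from two, using an oracle that withholds part of a masked parity. Our lower bound iterates that idea. SQ complexity also has abstract characterizations by dimension parameters (Szörényi, 2009; Feldman, 2012). These do not identify the distributions that work for parities, nor do they give an efficient algorithm for them.

Positive results concern particular distributions. Daniely & Malach (2020) use inputs whose law depends on the target. Cornacchia & Mossel (2023) and Abbe et al. (2023) use curricula. Medvedev et al. (2026) learn noisy parities of any degree from specific mixtures of sparse and dense inputs. Larue et al. (2026) analyze the mean-field dynamics of a product node, of the type introduced by Madsen & Johansen (2020), at input density $1/N$. Networks that emulate a prescribed algorithm through gradient descent were built by Abbe & Sandon (2020) and Abbe et al. (2021). We know of no earlier explicit condition on the distribution that is both necessary and sufficient.

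We borrow several tools. Peeling and stopping sets come from erasure decoding (Luby et al., 2001; Di et al., 2002). Thresholded sign updates were used for sparse parities by Kou et al. (2024). The selection of one component by a cubic objective is the mechanism of the tensor power method (Anandkumar et al., 2014). Reductions that hash non-uniform equations to uniform ones appear in Boneh et al. (2013) and Bangachev et al. (2024). They need an efficient sampler of preimages, which we replace by preprocessing of the code in the sense of Bruck & Naor (1990).

### 1.2 Our Work

Suppose that a learner knows the target on a subspace $U$. All inputs in a coset $x+U$ then carry the same unknown bit. If the coset is frequent, averaging reveals that bit and $U$ grows. If every coset other than $U$ is rare, the unknown bits cancel in every average.

We show that this describes the power of noisy gradient descent on parities, and that product networks attain it. Two mechanisms cooperate:

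1. A product node initialized at $1/2$ **acts as a peeling decoder**.
2. A sparsity penalty on a residual XOR layer **selects one frequent coset** and removes it from the representation.

### 1.3 Plan of the Paper & Contributions

**Section 2** defines the learning problem and the gradient model. **Section 3** introduces peeling and the networks. **Section 4** states the results: matching step-by-step bounds, one network for all distributions, and a converse for arbitrary algorithms. **Section 5** works out examples.

**Main Contribution:** Noisy gradient descent learns parities in polynomial time under a distribution if and only if every subspace that misses a constant fraction of the inputs has another coset of inverse-polynomial probability. A fixed product architecture succeeds on all such distributions (Theorem 4.5).

## 2. Problem Formulation

Inputs follow an arbitrary distribution $D$ on $\mathbb F_2^N$. An oracle holds unknown weights $s\in\mathbb F_2^N$, and $D$ does not depend on $s$. Labels are bipolar:
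$$y=\xi\,\chi_s(x),\qquad \chi_s(x)=(-1)^{s\cdot x},$$
where $\xi\in\{\pm1\}$ is independent noise of known mean $\theta\in(0,1]$. The case $\theta=1$ is noiseless. The error of a predictor $\hat y$ is $\mathbb P_{x\sim D}\{\hat y(x)\ne\chi_s(x)\}$.

**Definition 2.1 (Gradient Method).** A gradient method with $P$ parameters, $T$ steps and resolution $M\ge1$ operates as follows. At each step, its internal randomness and its earlier observations determine a per-example gradient $\phi(x,y)\in[-1,1]^P$. It then observes a vector $\hat g$ that is *admissible*, meaning that
$$|\hat g_j-\mathbb E\phi_j|\le\max\Big\{\frac1M,\sqrt{\frac{\mathbb E\phi_j^2}{M}}\Big\}\qquad\text{for all } j. \tag{1}$$
After $T$ steps it outputs a predictor. A guarantee for the method must hold for all admissible observations.

This covers any architecture, loss, initialization and optimizer with clipped gradients, all of which may depend on $D$. Condition (1) is a signed version of the VSTAT oracle of Feldman et al. (2017), and $M$ plays the role of a batch size. Indeed, by Bernstein's inequality, averages over fresh batches of at least $4M\ln(2PT/\delta)$ examples are all admissible with probability at least $1-\delta$. Our positive results therefore hold for actual mini-batch training.

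## 3. Peeling & Product Nodes

### 3.1 Sparsity in a Hidden Basis

**Definition 3.1 (Peeling Sequence).** For $\gamma>0$, set $V_0(\gamma)=\{0\}$ and
$$V_k(\gamma)=V_{k-1}(\gamma)+\operatorname{span}\{x:\ D(x+V_{k-1}(\gamma))\ge\gamma\}.$$
The sequence stabilizes within $N$ rounds at a subspace $V_\infty(\gamma)$. A subspace $U$ is *$\gamma$-stopping* if $D(x+U)<\gamma$ for every $x\notin U$.

The subspace $V_\infty(\gamma)$ is the smallest $\gamma$-stopping subspace (Prop. B.1).

A *peeling basis* is built round by round. Extend the basis of $V_{k-1}$ to a basis of $V_k$ using vectors $v$ with $D(v+V_{k-1})\ge\gamma$. At the end, complete it to a basis of $\mathbb F_2^N$. In these coordinates, each bit of $V_\infty$ is, with probability at least $\gamma$, the only active bit among those not handled in earlier rounds. This is what we mean by hidden sparsity.

We summarize a distribution by its *sparsity index*
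$$\gamma_\varepsilon(D)=\min_{U:\ D(U)<1-\varepsilon}\ \ \max_{x\notin U}\ D(x+U), \tag{2}$$
where $U$ ranges over subspaces and an empty minimum equals $1$.

### 3.2 The Product Node

We use the node of Larue et al. (2026) with bipolar weights $u_i=1-2w_i$. On a binary vector $z$ it computes
$$f(u;z)=\prod_i(1-2w_iz_i)=\prod_{i:\,z_i=1}u_i .$$
We start at $u[0]=0$, that is, at $w_i=1/2$. The loss is $1-yf$, which equals $|y-f|$ for $f\in[-1,1]$. The update is the quantized gradient step
$$u_i[k]=\operatorname{clip}_{[-1,1]}\Big(u_i[k-1]-\operatorname{sign}(\hat g_i)\,\mathbf 1\{|\hat g_i|>1/(\theta M)\}\Big). \tag{3}$$
An output of $0$ is an abstention, which we count as an error.

### 3.3 The Deep Product Network

The network has width $n$ and depth $L$.

**Embedding.** A frozen XOR layer computes $r^{(0)}=Cx$, where $C\in\mathbb F_2^{n\times N}$ is uniformly random.

**Residual layers.** Layer $l$ reads one uniformly random coordinate $h_l=r^{(l-1)}_{j_l}$. It computes $r^{(l)}_j=r^{(l-1)}_j\oplus w_{l,j}h_l$ with two-input product nodes:
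$$1-2r_j^{(l)}=\big(1-2r_j^{(l-1)}\big)\big(1-h_l+h_lu_{l,j}\big).$$

**Training.** The layers are trained in order, and the randomness of each is drawn when its training starts. Layer $l$ starts from $u_l\sim\mathcal N(0,I/n)$. It runs plain gradient descent, with any learning rate $\alpha\in(0,1]$, on the sparsity penalty
$$\Omega_l=-\frac n3\big(1-2\bar r^{(l)}\big)_+^3,\qquad \bar r^{(l)}=\frac1n\sum_j r^{(l)}_j . \tag{4}$$
The layer *exits* at the first step with $\|u_l\|_\infty\ge1$, and its weights are then rounded to their signs. A layer that has not exited by step $T_0$ is removed.

**Head.** One product node reads the gates $h_l$ of the retained layers and the final activations $r^{(L)}$. It is trained for $N$ steps by (3).

## 4. Learning Parities under Arbitrary Distributions

*This section states the results and outlines the arguments. The Appendices contain the full proofs.*

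### 4.1 One Peeling Round per Gradient Step

**Theorem 4.1 (Step-by-Step Characterization).** *Let $D$ be any distribution, $\gamma>0$ and $T\ge1$.*

*(a) Suppose $M\ge4/(\theta^2\gamma)$. Train a product node by (3) on the coordinates of $x$ in a peeling basis. For every $s$, after $T$ steps it outputs $\chi_s(x)$ for every $x\in V_T(\gamma)$, and it never outputs the wrong sign.*

*(b) Let $s$ be uniform. For every gradient method there are admissible observations such that, for every $x\notin V_T(\gamma)$,*
$$\mathbb P\{\hat y(x)=\chi_s(x)\}\le\tfrac12+8\theta^2\gamma MPT .$$
*If the method instead observes exact gradients plus independent $\mathcal N(0,I/M)$ noise, the bound is $\frac12+\frac\theta2\sqrt{\gamma MPT}$.*

The number of rounds is the same in both parts. The thresholds have the same dependence on $M$ and $\theta$, and differ by a factor of order $PT$. Both parts concern individual inputs, so they apply to any test distribution.

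For (a), a weight at $u_i=0$ erases every product that contains it. The gradient of an unknown weight thus comes only from examples in which it is the sole unknown. For (b), we remove from the $k$-th gradient all label information carried by inputs outside $V_k$. The removed part is a sum of orthogonal contributions from rare cosets, and it is smaller than the gradient noise.

### 4.2 Learning the Basis

Part (a) uses a basis that depends on $D$. The deep network removes this dependence.

**Theorem 4.2 (One Network for All Distributions).** *Let $\gamma,\delta\in(0,1)$. There are $n,L,T_0,M$, polynomial in $N,1/\gamma,1/\delta,1/\theta,1/\alpha$, such that the following holds for every $D$ and every $s$. With probability at least $1-\delta$, the trained network of Section 3.3 outputs $\chi_s(x)$ for every $x\in V_\infty(\gamma)$, and it never outputs the wrong sign.*

The random embedding sends distinct vectors to nearly orthogonal sign patterns. The expected penalty is then a weighted sum of cubes, with one term for each coset of the current subspace. From a small initialization, one frequent coset outgrows all the others. After rounding, the layer maps that coset to zero. It also merges the remaining cosets in pairs, which can create new frequent cosets for the next layer.

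### 4.3 Beyond Gradient Methods

Definition 2.1 does not cover algorithms that exploit individual examples, such as SGD in exact arithmetic. Without label noise, Gaussian elimination learns under every distribution. With label noise, we show that going beyond peeling under any distribution amounts to decoding random codes.

Let $B\in\mathbb F_2^{m\times d}$ and $b,t\in\mathbb F_2^d$ be independent and uniform. Let $e$ have independent Bernoulli$(\frac{1-\theta}2)$ entries. Define
$$\operatorname{Adv}_\theta(d,m,S)=\mathbb E_{B,b}\ \max_{\Gamma}\ \mathbb P_{t,e}\{\Gamma(Bt+e)=b\cdot t\}-\tfrac12 ,$$
where $\Gamma$ ranges over Boolean circuits of size at most $S$, with free constants. The decoder $\Gamma$ may be tailored to $B$ and $b$.

**Theorem 4.3 (Reduction from Decoding Random Codes).** *Let $D$ be any distribution, let $x\notin V_\infty(\gamma)$, and let $s$ be uniform. For every $d\ge1$, a randomized circuit of size $S$ that reads $m$ labeled examples predicts $\chi_s(x)$ with probability at most*
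$$\tfrac12+\operatorname{Adv}_\theta(d,m,S+m+1)+\tfrac m2\sqrt{2^d\gamma}.$$

This inequality is unconditional. It gives a hardness result under the following assumption.

**Assumption 4.4 (Random Codes Have No Small Decoders).** For the given $\theta<1$ there is $c>0$ such that $\operatorname{Adv}_\theta(d,m,S)\to0$ as $d\to\infty$, uniformly over $m,S\le2^{d^c}$.

This is subexponential hardness of learning parity with noise, strengthened to allow preprocessing of the code.

### 4.4 Closure

Fix $\theta$ and a sequence of distributions $D_N$ on $\mathbb F_2^N$. A class of algorithms *learns parities* if, for every $\varepsilon>0$, one of its members has expected error at most $\varepsilon$ for all $N$ and $s$.

**Theorem 4.5 (Closure: Hidden Sparsity Is Necessary and Sufficient).** *The following are equivalent.*

1. *For every $\varepsilon>0$, the quantity $1/\gamma_\varepsilon(D_N)$ is polynomially bounded in $N$.*
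2. *The product network of Section 3.3 learns parities with polynomial size, resolution and number of steps.*
3. *Gradient methods with polynomial $M,P,T$ learn parities.*

*Suppose also that $\theta<1$ and Assumption 4.4 holds. Then the equivalence remains true with "quasi-polynomial" in place of "polynomial", and with arbitrary quasi-polynomial-time algorithms in item 3.*

Some slack in the last statement is unavoidable. The uniform distribution on $\Theta(\log N\log\log N)$ coordinates violates item 1, yet Blum et al. (2003) learn its noisy parities in polynomial time.

## 5. Worked Examples

**Impact of the sparsity $p_e$.** For independent Bernoulli$(p_e)$ bits with $p_e\le1/2$, put $\gamma^*=p_e(1-p_e)^{N-1}$. Then $V_1(\gamma)=\mathbb F_2^N$ for $\gamma\le\gamma^*$, and $V_\infty(\gamma)=\{0\}$ for $\gamma>\gamma^*$. One node learns exactly at resolution $4/(\theta^2\gamma^*)$, while every gradient method needs $MPT=\Omega(1/(\theta^2\gamma^*))$. Larue et al. (2026) obtained $\gamma^*$ as the initial gradient magnitude of their node. It therefore limits every architecture, and polynomial cost requires $p_e=O(\log N/N)$.

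**Dense inputs with hidden sparsity.** Let $x=Gz$, where $G$ is an unknown invertible binary matrix and $z$ has independent Bernoulli$(1/N)$ entries. For typical $G$, the nonzero inputs have about $N/2$ active bits. Peeling commutes with $G$, so Theorem 4.2 applies with $\gamma=1/(eN)$. The network recovers the noisy parity on all $2^N$ inputs.

**Impact of the number of steps.** Split the coordinates into $T$ equal blocks, with $2^{N/T}\ge4N$. With probability $1/2$, draw $x$ uniformly. Otherwise draw $k\le T$ uniformly, make the blocks before $k$ uniform, make block $k$ a uniform one-hot vector, and set the later blocks to zero.

Let $W_k$ be the span of the first $k$ blocks. Modulo $W_{k-1}$, each one-hot vector of block $k$ has mass at least $1/(2N)$, and each coset outside $W_k$ has mass at most $2^{-N/T}$. Hence $V_k(\gamma)=W_k$ whenever $2^{-N/T}<\gamma\le1/(2N)$. One node learns exactly in $T$ steps at resolution $8N/\theta^2$. With $T-1$ steps, every architecture needs $MPT=\Omega(2^{N/T})$ to reach error $1/5$.

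**Full-batch training.** Let $D$ be the empirical distribution of $m$ noiseless examples, and let $\gamma=1/m$. By Theorem 4.2, full-batch training is correct on their span with probability at least $1-\delta$. Among $m+1$ vectors, at most $N$ lie outside the span of the others. The expected test error is thus at most $N/(m+1)+\delta$ under any population. This is consistent with Theorem 4.1(b), because the gradients here resolve individual training examples.

## 6. Conclusion

The peeling sequence determines which inputs noisy gradient descent can learn to label, and in how many steps. Product networks with a sparsity penalty reach the end of this sequence under every distribution. In this sense, the mechanism proposed by Larue et al. (2026) is the only one, once sparsity is allowed to be hierarchical and hidden by a change of basis.

The results have limits. They concern the class of all parities, and restricted classes such as low-degree parities can be easier. The deep network is trained layer by layer, with rounding. The polynomial in Theorem 4.2 has a very large degree, which we have not tried to reduce, and we report no experiments. The converse for arbitrary algorithms relies on Assumption 4.4. Whether joint training of all layers achieves the same guarantee remains open.

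## Appendix Guide

**Appendix A** lists notation. **Appendices B and C** prove the two parts of Theorem 4.1. **Appendix D** analyzes the deep network and proves Theorem 4.2. **Appendix E** proves Theorem 4.3. **Appendix F** combines these results into Theorem 4.5.

## A. Notations

| Symbol | Meaning |
|---|---|
| $D(E)$ | Probability of the set $E$ under $D$ |
| $s\cdot x$ | Inner product over $\mathbb F_2$ |
| $s_U$ | Restriction of $x\mapsto s\cdot x$ to the subspace $U$ |
| $u[k]$ | Value of $u$ after $k$ steps |
| $(a)_+$ | $\max\{a,0\}$ |
| $\sigma_v$ | Sign vector with entries $(-1)^{(Cv)_j}$ |
| $V_k$ | $V_k(\gamma)$, when $\gamma$ is clear |

## B. Analysis of the Product Node

**Proposition B.1 (Minimality of the Peeled Subspace).** *$V_\infty(\gamma)$ is $\gamma$-stopping and is contained in every $\gamma$-stopping subspace.*

*Proof.* It is stopping because the sequence has stabilized. Let $U$ be stopping and suppose $V_{k-1}\subseteq U$. If $D(x+V_{k-1})\ge\gamma$, then $D(x+U)\ge\gamma$, so $x\in U$. Hence $V_k\subseteq U$, and induction concludes. ∎

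**Proposition B.2 (Gradient Steps Perform Peeling).** *Let $x\mapsto z(x)$ be an injective $\mathbb F_2$-linear map. Choose a sign vector $u^{\mathrm{true}}$ with $f(u^{\mathrm{true}};z(x))=\chi_s(x)$ for all $x$. Under (3), $u_i[k]\in\{0,u_i^{\mathrm{true}}\}$ for all $i$ and $k$, and the set $J[k]=\{i:u_i[k]\ne0\}$ never shrinks. Moreover, $i\in J[k]$ whenever*
$$q_i:=\mathbb P\big\{z_i=1,\ \operatorname{supp}z\subseteq J[k-1]\cup\{i\}\big\}\ge\frac4{\theta^2M}.$$

*Proof.* The vector $u^{\mathrm{true}}$ exists because a linear form on the image of $z$ extends to the whole feature space.

Assume the first claim after $k-1$ steps. The per-example gradient is
$$\phi_i=-y\,z_i\prod_{j\ne i:\ z_j=1}u_j=-\xi\,u_i^{\mathrm{true}}\,\mathbf 1\big\{z_i=1,\ \operatorname{supp}z\subseteq J[k-1]\cup\{i\}\big\}.$$
Its mean is $-\theta u_i^{\mathrm{true}}q_i$ and its second moment is $q_i$. By (1),
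$$-u_i^{\mathrm{true}}\hat g_i\ge\theta q_i-\max\{1/M,\sqrt{q_i/M}\}.$$

For every $q\ge0$ we have $\theta q-\sqrt{q/M}\ge-1/(4\theta M)$. The right side is therefore at least $-1/(\theta M)$, and (3) never moves $u_i$ away from $u_i^{\mathrm{true}}$.

If $q_i\ge4/(\theta^2M)$, the right side is at least $\theta q_i/2\ge2/(\theta M)$. Then (3) sets $u_i=u_i^{\mathrm{true}}$. ∎

**Proof of Theorem 4.1(a).** Let $z(x)$ be the coordinates of $x$ in a peeling basis $v_1,\dots,v_N$. Suppose that $J[k-1]$ contains the indices of the basis of $V_{k-1}$, and let $v_i$ be added in round $k$. Every $x\in v_i+V_{k-1}$ belongs to the event defining $q_i$. Thus $q_i\ge\gamma$ and $i\in J[k]$.

By induction, after $T$ steps every weight used by an input of $V_T$ equals its true value. Since all weights lie in $\{0,u_i^{\mathrm{true}}\}$, the output on any input is $0$ or $\chi_s(x)$. ∎

## C. Analysis of General Gradient Methods

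**Proposition C.1 (Cancellation over Rare Cosets).** *Let $s$ be uniform, and condition on $s_{V_{k-1}}$. For every fixed function $\psi:\mathbb F_2^N\to\mathbb R$,*
$$\mathbb E_s\Big(\mathbb E_x\big[\psi(x)\chi_s(x)\mathbf 1\{x\notin V_k\}\big]\Big)^2\le\gamma\,\mathbb E_x\big[\psi(x)^2\mathbf 1\{x\notin V_k\}\big].$$

*Proof.* The complement of $V_k$ is a union of cosets $E$ of $V_{k-1}$, each with $D(E)<\gamma$. If $x$ and $x'$ lie in different cosets, then $\chi_s(x+x')$ has conditional mean zero. The left side therefore equals
$$\sum_E\mathbb E_s\Big(\sum_{x\in E}D(x)\psi(x)\chi_s(x)\Big)^2.$$
By Cauchy–Schwarz, this is at most $\sum_ED(E)\sum_{x\in E}D(x)\psi(x)^2$. ∎

**Proof of Theorem 4.1(b).**

**Ideal run.** Write a coordinate of the $k$-th gradient as $\phi(x,y)=\phi^0(x)+y\phi^1(x)$. Since $|\phi|\le1$, we have $(\phi^0)^2+(\phi^1)^2\le1$. In the *ideal run*, the method observes
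$$g^\circ=\mathbb E\phi^0+\theta\,\mathbb E\big[\phi^1\chi_s\mathbf 1\{x\in V_k\}\big].$$

Fix the internal randomness. By induction, the first $k$ ideal observations depend on $s$ only through $s_{V_k}$. Thus the $k$-th function $\phi$ depends only on $s_{V_{k-1}}$, and the final predictor only on $s_{V_T}$. For $x\notin V_T$, the sign $\chi_s(x)$ is uniform given $s_{V_T}$. The ideal run therefore predicts it with probability at most $1/2$.

**Admissibility.** Consider one coordinate at step $k$ of the ideal run, and condition on $s_{V_{k-1}}$. With $I=\mathbf 1\{x\notin V_k\}$, define
$$\nu=\mathbb E\big[((\phi^0)^2+(\phi^1)^2)I\big],\qquad \Delta=\theta\,\mathbb E[\phi^1\chi_sI],\qquad \Delta'=\theta\,\mathbb E[2\phi^0\phi^1\chi_sI].$$
Then $\mathbb E\phi-g^\circ=\Delta$ and $\mathbb E\phi^2\ge\mathbb E[\phi^2I]=\nu+\Delta'$.

We have $(2\phi^0\phi^1)^2\le(\phi^0)^2+(\phi^1)^2$. By Prop. C.1, both $\Delta$ and $\Delta'$ have second moment at most $\theta^2\gamma\nu$. By Chebyshev's inequality, with probability at least $1-8\theta^2\gamma M$,
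$$|\Delta|,\ |\Delta'|\le\tfrac12\sqrt{\nu/M}.$$
On this event, $g^\circ$ is admissible:

- If $\nu\le4/M$, then $|\Delta|\le1/M$.
- If $\nu>4/M$, then $|\Delta'|\le\nu/4$. Hence $\mathbb E\phi^2\ge3\nu/4$ and $|\Delta|\le\sqrt{\mathbb E\phi^2/M}$.

**Conclusion.** Let the real run observe $g^\circ$ when it is admissible, and the exact gradient otherwise. By a union bound along the ideal run, the two runs coincide with probability at least $1-8\theta^2\gamma MPT$. This proves the first bound.

**Gaussian noise.** Add independent $\mathcal N(0,1/M)$ noise to each ideal observation, and treat it as further internal randomness. The description of the ideal run is unchanged. By the chain rule, the Kullback–Leibler divergence of the ideal joint law of $s$ and the observations from the real one is
$$\frac M2\sum_{\text{steps, coordinates}}\mathbb E_{\mathrm{ideal}}\,\Delta^2\le\frac12\theta^2\gamma MPT .$$
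Pinsker's inequality gives the second bound. ∎

**Remark C.2 (Curricula).** Suppose step $k$ uses a prescribed distribution $D_k$. Define $V_k$ from $V_{k-1}$ using $D_k$. Both proofs apply unchanged, so Theorem 4.1 also characterizes every fixed curriculum.

## D. Analysis of the Deep Product Network

We use the parameters
$$L=\lceil128(N+\ln(2/\delta))\rceil,\qquad R=\lceil\max\{1/\gamma,\,4L/\delta\}\rceil,$$
$$n=R^{122},\qquad T_0=\lceil3Rn/\alpha\rceil,\qquad M=n^5/\theta^2 .$$
Note that $R\ge\max\{N,512\}$. Put $\kappa=R^{-60}$. By (1), each coordinate of an observed gradient has error at most $M^{-1/2}\le\kappa/n^2$.

### D.1 The Embedding

**Proposition D.1 (Near Orthogonality).** *With probability at least $1-1/R$,*
$$|\sigma_v^{\top}\sigma_{v'}|\le\kappa n\qquad\text{for all } v\ne v'. \tag{5}$$
*In that case $C$ is injective.*

*Proof.* The inner product depends only on $v+v'\ne0$, and it is a sum of $n$ independent uniform signs. By Hoeffding's inequality and a union bound, (5) fails with probability at most $2^{N+1}e^{-R^2/2}\le1/R$. If $Cv=Cv'$, the inner product equals $n$, so (5) implies injectivity. ∎

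### D.2 Convergence of One Layer

**Proposition D.2 (Selection of One Frequent Pattern).** *Assume (5). Let $\mu_v\ge0$ with $\sum_v\mu_v\le1$. Let $u[0]\sim\mathcal N(0,I/n)$, write $a_v[k]=\sigma_v^\top u[k]$, and suppose*
$$u[k+1]=u[k]+\alpha\sum_v\mu_v\big(a_v[k]/n\big)_+^2\,\sigma_v+\alpha e[k],\qquad\|e[k]\|_\infty\le\kappa/n^2. \tag{6}$$
*With probability at least $1-1/R$ over $u[0]$, the following hold for all error sequences.*

*(i) If $u$ exits by step $T_0$, then at the exit step $\operatorname{sign}(u)=\sigma_v$ for some $v$ with $\mu_v\ge R^{-3}$.*

*(ii) If $\mu_va_v[0]\ge1/R$ for some $v$, then $u$ exits by step $T_0$.*

*Proof.* For the analysis, we continue (6) with zero errors after training has stopped.

**Initialization.** The $a_v[0]$ are standard Gaussians whose pairwise correlations are at most $\kappa$ in absolute value. Put $\beta_v=\mu_va_v[0]$. We work on the intersection of three events:

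- $|a_v[0]|\le R$ for all $v$.
- $\|u[0]\|_\infty\le1/8$.
- $|\beta_v-\beta_{v'}|\ge R^{-13}$ for all $v\ne v'$ with $\mu_v,\mu_{v'}\ge R^{-4}$.

The first two fail with total probability at most $2^{N+1}e^{-R^2/2}+2ne^{-n/128}\le1/(2R)$. The third involves at most $R^8/2$ pairs. Each difference is a centered Gaussian of variance at least $(1-\kappa)(\mu_v^2+\mu_{v'}^2)\ge R^{-8}$, so each pair fails with probability at most $R^{-9}$. The total failure probability is at most $1/R$.

**Scalar dynamics.** Put $\eta=\alpha/n$ and $c_v[k]=\eta\mu_v\sum_{i<k}(a_v[i])_+^2$. From (5) and (6),
$$\Big\|u[k]-u[0]-\frac1n\sum_vc_v[k]\sigma_v\Big\|_\infty\le\frac{k\eta\kappa}n, \tag{7}$$
$$\big|a_v[k+1]-a_v[k]-\eta\mu_v(a_v[k])_+^2\big|\le\eta\kappa\Big(1+\max_{v'}(a_{v'}[k])_+^2\Big). \tag{8}$$

**Early phase.** Let $K=R^{20}$. Let $k_1$ be the first step at which $\max_va_v>K$ or $k\eta\ge2R^2$. Then $k_1\eta\le3R^2$, and $\sum_vc_v[k]\le3R^2K^2$ for $k\le k_1$. By (7),
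$$\|u[k]\|_\infty\le1/5\qquad(k\le k_1). \tag{9}$$
In particular, there is no exit up to step $k_1$.

The errors in (8) sum to at most $3R^2\kappa(1+K^2)\le\zeta:=R^{-17}$ over this phase. Hence, for $k\le k_1$, the value $a_v[k]$ lies between the envelopes
$$a_v^\pm[k]=a_v[0]\pm\zeta+c_v[k].$$

If $a_v^+[0]\le0$, then $c_v$ stays zero and $a_v$ stays nonpositive throughout the phase. Otherwise $a_v^+[k+1]\le a_v^+[k](1+\eta\mu_va_v^+[k])$, so $1/a_v^+$ decreases by at most $\eta\mu_v$ per step. In both cases,
$$a_v[k]\le\frac{R+1}{1-k\eta(\beta_v+\zeta)}\qquad\text{whenever } k\le k_1 \text{ and } k\eta(\beta_v+\zeta)<1. \tag{10}$$

Let $*$ denote an index that maximizes $\beta_v$.

**Case $\beta_*<R^{-2}$.** We have $T_0\eta\le4R<2R^2$. For $k\le\min\{k_1,T_0\}$, the denominator in (10) is at least $1/2$, so $a_v[k]\le2(R+1)\le K$ for all $v$. Thus $k_1>T_0$, and by (9) there is no exit by step $T_0$. The hypotheses of (i) and (ii) both fail in this case.

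**Case $\beta_*\ge R^{-2}$: separation.** Now $\mu_*\ge R^{-3}$ and $\beta_*\le R$. Every $v\ne*$ satisfies $\beta_v\le\beta_*-R^{-13}$. For $\mu_v\ge R^{-4}$ this is the third event, and otherwise it follows from $\beta_v\le R^{-3}$.

For $k<k_1$ we have $0<a_*^-[k]\le K$ and $a_*^-[k+1]\ge a_*^-[k](1+\eta\mu_*a_*^-[k])$. So $1/a_*^-$ decreases by at least $\eta\mu_*/(1+\eta K)$ per step. Since it stays positive,
$$k_1\eta\le\frac{1+\eta K}{\beta_*-\zeta}<\frac2{\beta_*}\le2R^2. \tag{11}$$
The early phase therefore ends with $\max_va_v[k_1]>K$.

For $v\ne*$, (11) and $\eta K\le R^{-102}$ give
$$k_1\eta(\beta_v+\zeta)\le(1+\eta K)\Big(1-\frac{R^{-13}-2\zeta}R\Big)\le1-\tfrac12R^{-14}.$$
By (10), $a_v[k_1]\le2(R+1)R^{14}\le R^{16}$. At step $k_1$ we thus have
$$a_*>K,\qquad a_v\le R^{-4}a_*\quad\text{for all }v\ne*. \tag{12}$$

**Late phase.** Suppose (12) holds at step $k$. By (8), for $v\ne*$,
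$$a_*[k+1]\ge a_*[k]+\tfrac12\eta R^{-3}a_*[k]^2,$$
$$a_v[k+1]\le R^{-4}a_*[k]+\eta(R^{-8}+2\kappa)a_*[k]^2\le R^{-4}a_*[k+1].$$
So (12) persists.

Before the exit, $a_*\le n$ and hence $\eta a_*\le1$. The quantity $1/a_*$ then decreases by at least $\eta R^{-3}/3$ per step. It starts below $R^{-20}$ and stays positive. The exit therefore occurs at a step $k_2$ with $(k_2-k_1)\eta\le3R^{-17}\le1$.

If $\beta_*\ge1/R$, then (11) gives $k_2\eta\le2R+1\le T_0\eta$. This proves (ii).

**Rounding.** At each late step, $\sum_{v\ne*}c_v$ grows by at most $\eta R^{-8}a_*^2$. This is at most $R^{-5}$ times the growth of $c_*$. Put $\lambda=(c_*[k_2]-c_*[k_1])/n$. Summing (6) from $k_1$ to $k_2$ and using (9),
$$\|u[k_2]-\lambda\sigma_*\|_\infty\le\tfrac15+R^{-5}\lambda+\kappa/n\le\tfrac14(1+\lambda).$$
Since $\|u[k_2]\|_\infty\ge1$, we get $\lambda\ge3/5$. Then $\frac14(1+\lambda)<\lambda$, so $\operatorname{sign}(u[k_2])=\sigma_*$. This proves (i). ∎

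### D.3 Composition of the Layers

**Proof of Theorem 4.2.** Assume (5).

**Invariant.** We show that, as long as the event of Prop. D.2 holds at each layer, every retained layer $l$ has binary weights $Cv_l$ for some vector $v_l$, and
$$r^{(l)}=C\,\Pi_lx,\qquad x=\Pi_lx+\sum_{\text{retained } i\le l}h_iv_i. \tag{13}$$
Here $\Pi_l$ is a linear projection whose kernel is $U_l=\operatorname{span}\{v_i: i\le l\text{ retained}\}$. Initially $\Pi_0=I$.

Assume this for $l-1$, and define
$$\mu_v=\mathbb P\{\Pi_{l-1}x=v\}\cdot\mathbf 1\{(Cv)_{j_l}=1\}.$$
If $h_l=0$, the penalty (4) does not depend on $u_l$. If $h_l=1$ and $\Pi_{l-1}x=v$, then $1-2\bar r^{(l)}=\sigma_v^\top u_l/n$. The per-example gradient is then $-(\sigma_v^\top u_l/n)_+^2\sigma_v$, which lies in $[-1,1]^n$ before the exit. The layer therefore follows (6), with $\mu$ independent of its initialization.

A removed layer changes nothing. By Prop. D.2(i), a retained layer has binary weights $Cv_l$ with $\mu_{v_l}\ge R^{-3}$. In particular $(Cv_l)_{j_l}=1$, and $v_l$ is a nonzero vector in the image of $\Pi_{l-1}$. Hence
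$$v_l\notin U_{l-1},\qquad D(v_l+U_{l-1})=\mu_{v_l}\ge R^{-3}. \tag{14}$$

Set $\Pi_lx=\Pi_{l-1}x+h_lv_l$. This map is linear and satisfies (13). It vanishes exactly when $\Pi_{l-1}x\in\{0,v_l\}$, that is, on $U_l$. Since $x+\Pi_lx\in U_l$, it is a projection.

**Progress.** Suppose $U_{l-1}$ is not $\gamma$-stopping. Fix $v\ne0$ with $\mathbb P\{\Pi_{l-1}x=v\}\ge\gamma\ge1/R$. Call layer $l$ *favorable* if $(Cv)_{j_l}=1$ and $a_v[0]\ge1$. By (5), given the past, this has probability at least
$$\tfrac{1-\kappa}2\,\mathbb P\{\mathcal N(0,1)\ge1\}\ge\tfrac1{16}.$$
On the event of Prop. D.2, such a layer is retained, and it increases the dimension of $U_{l-1}$. Also call the layer favorable if $U_{l-1}$ is stopping, or if the event of Prop. D.2 failed at an earlier layer.

The number of favorable layers stochastically dominates a Binomial$(L,1/16)$ variable. By Chernoff's bound, it is at least $L/32\ge N$, except with probability $e^{-L/128}\le\delta/2$. The events of Props. D.1 and D.2 fail with total probability at most $(L+1)/R\le\delta/2$.

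Outside these failures, some $U_l$ is $\gamma$-stopping. Otherwise the dimension would increase $N$ times, and $\mathbb F_2^N$ is itself stopping. By Prop. B.1, $U_L\supseteq U_l\supseteq V_\infty(\gamma)$.

**Head.** The features of the head are linear in $x$. They determine $x$, by (13) and the injectivity of $C$. So Prop. B.2 applies.

Let $l$ be a retained layer and let $x\in v_l+U_{l-1}$. Then $h_l=1$, while all later gates and $r^{(L)}$ vanish. Once the weights of the earlier gates are set, (14) gives $q_l\ge R^{-3}\ge4/(\theta^2M)$, so the next step sets the weight of $h_l$.

There are at most $N$ retained layers, so all gate weights are set after $N$ steps. For $x\in U_L$ we have $r^{(L)}=0$, and the output is $\chi_s(x)$. For any other $x$, it is $0$ or $\chi_s(x)$. ∎

## E. Analysis of Arbitrary Algorithms

**Proposition E.1 (Hashing the Rare Cosets).** *Let $V$ be $\gamma$-stopping. Let $A$ be uniform among the linear maps $\mathbb F_2^N\to\mathbb F_2^d$ that vanish on $V$. For each $A$ there is a coupling of $x'\sim D$ with a uniform $b'\in\mathbb F_2^d$ such that, on average over $A$,*
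$$\mathbb P\{x'\notin V,\ Ax'\ne b'\}\le\tfrac12\sqrt{2^d\gamma}.$$

*Proof.* This is the standard leftover hash argument. Let $q=1-D(V)$. The case $q=0$ is trivial. Otherwise, let $Q_A$ be the law of $Ax'$ given $x'\notin V$.

Two independent inputs conditioned to lie outside $V$ share a coset with probability at most $\gamma/q$. Inputs in different cosets have the same image with probability $2^{-d}$. Hence
$$\mathbb E_A\sum_b\big(Q_A(b)-2^{-d}\big)^2\le\gamma/q.$$
By Cauchy–Schwarz, the expected total variation distance between $Q_A$ and the uniform law is at most $\frac12\sqrt{2^d\gamma/q}$.

Given $x'\notin V$, couple $Ax'$ optimally with a uniform $b'$. Given $x'\in V$, draw $b'$ independently and uniformly. The failure probability is at most $\frac q2\sqrt{2^d\gamma/q}\le\frac12\sqrt{2^d\gamma}$. ∎

**Proof of Theorem 4.3.** We write labels additively in $\mathbb F_2$. Let $V=V_\infty(\gamma)$.

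**Preprocessing.** Draw $A$ as in Prop. E.1, and then draw $m$ independent pairs $(x_i,b_i)$ from the coupling. Let $B$ have rows $b_i$, and put $b=Ax$.

Given $A$, the matrix $B$ is uniform, so it is independent of $A$. Since $x\notin V$, the vector $b$ is uniform. Thus $(B,b)$ has the law used to define $\operatorname{Adv}_\theta$. Also draw a uniform $s_0\in\mathbb F_2^N$, an independent copy $e'$ of the noise, and the random bits of the learner.

**Decoder.** On input $\omega=Bt+e$, run the learner on the inputs $x_i$ with labels
$$s_0\cdot x_i+\omega_i\quad\text{if }x_i\notin V,\qquad\qquad s_0\cdot x_i+e'_i\quad\text{if }x_i\in V.$$
Output its prediction at $x$, plus $s_0\cdot x$.

With the preprocessing fixed, this is a circuit of size at most $S+m+1$. The pair $(t,e)$ is independent of the preprocessing. So the decoder outputs $b\cdot t$ with probability at most $\frac12+\operatorname{Adv}_\theta(d,m,S+m+1)$.

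**Correctness.** Put $s=s_0+A^\top t$. This vector is uniform and independent of the inputs and the noise. Consider the genuine labels $s\cdot x_i+e_i$ for $x_i\notin V$, and $s\cdot x_i+e_i'$ for $x_i\in V$.

Since $s\cdot x_i=s_0\cdot x_i+(Ax_i)\cdot t$, the decoder's labels equal the genuine ones unless one of the $m$ couplings fails. This happens with probability at most $\frac m2\sqrt{2^d\gamma}$. Finally, $s\cdot x+s_0\cdot x=b\cdot t$, so a correct prediction by the learner gives a correct output of the decoder. ∎

## F. Closure

**Proof of Theorem 4.5.**

**1 implies 2.** Fix $\varepsilon\in(0,1)$, and choose an inverse polynomial $\gamma<\gamma_{\varepsilon/2}(D_N)$. Since $V_\infty(\gamma)$ is $\gamma$-stopping, (2) forces $D_N(V_\infty(\gamma))\ge1-\varepsilon/2$. Theorem 4.2 with $\delta=\varepsilon/2$ and $\alpha=1$ gives expected error at most $\varepsilon$.

**2 implies 3.** The procedure of Section 3.3 accesses the data only through bounded gradients, so it is a gradient method.

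**3 implies 1.** Suppose item 1 fails for some $\varepsilon$, and put $\gamma=2\gamma_\varepsilon(D_N)$. Along a subsequence, $1/\gamma$ grows faster than every polynomial.

A subspace attaining the minimum in (2) is $\gamma$-stopping. By Prop. B.1, the complement of $V_\infty(\gamma)$ therefore has mass greater than $\varepsilon$. For polynomial $M,P,T$, we eventually have $8\theta^2\gamma MPT\le1/4$ along the subsequence. By Theorem 4.1(b), the expected error is then at least $\varepsilon/4$ for uniform $s$, and hence for some fixed $s$. So item 3 fails.

**Arbitrary algorithms.** The first two implications hold with quasi-polynomial bounds as well, with the gradients estimated from mini-batches as in Section 2.

For the converse, suppose that $1/\gamma_\varepsilon(D_N)$ is not quasi-polynomially bounded, and again put $\gamma=2\gamma_\varepsilon(D_N)$. Along a subsequence, $d=\lfloor\frac12\log_2(1/\gamma)\rfloor$ grows faster than every power of $\log N$.

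A quasi-polynomial-time learner, including the evaluation of its predictor, is a randomized circuit with quasi-polynomial $S$ and $m$. Along the subsequence we eventually have $S+m+1\le2^{d^c}$, and $m\sqrt{2^d\gamma}\le m\gamma^{1/4}\to0$. By Theorem 4.3 and Assumption 4.4, its success probability is at most $\frac12+o(1)$, uniformly over $x\notin V_\infty(\gamma)$. Its expected error is therefore at least $\varepsilon/4$ for some $N$ and $s$. ∎
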